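# Optimal Post-Regions of Blocking Active Objects Are Uncomputable from the Call Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-region verification of time-controlled Hybrid Active Objects needs a bound on how long an object stays idle after a method terminates. Kamburjan derives such bounds from guards and calls alone. We determine how far this can be improved for classes whose methods are private, wait for a constant time, possibly block, and then call one another. All data is ignored, and conditionals are read as free choices. If a single `duration(1)` statement is allowed, the least bound can be neither computed nor approximated within any constant factor. If all blocking is done by `get`, whose waiting time may be zero, the least bound is computable, and comparing it with a given number is Ackermann-complete. Consequently, every sound computable generator of real-arithmetic post-regions misses, by an arbitrarily large factor, a bound that the call structure alone justifies.

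## 1 Introduction

Post-regions (Kamburjan 2021, 2023) make it possible to verify a hybrid object one method at a time. Each method has to keep the object safe until the next process starts, and its post-region overapproximates the states that occur in the meantime. The smaller the region, the more classes can be verified.

Kamburjan (2023) defines when a generator of post-regions is sound and gives three lightweight generators, which inspect only guards and calls. For example, if a controller runs once per time unit, then $\mathtt t\le 1$ is a sound post-region for every method, where $\mathtt t$ is the time since termination. Here we ask whether some generator can extract everything that guards and calls imply.

**Challenge.** An analysis that takes data into account cannot be optimal, because methods can compute. We therefore remove the data. What remains of a class is its *skeleton*: how long each method waits, how long it blocks the object, and which calls it may make. The best bound that the skeleton justifies is the longest idle time in any of its runs.

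This looks like a decidable quantity. The processes of a skeleton share no variables, receive no parameters and cannot read the time. No choice of one process is ever enabled or disabled by another. They interact only by being late when the object is occupied, and a process cannot notice that it is late.

**Time Stamps.** We show that this interaction suffices to compute. A process can record the parity of the current time by starting a method that calls itself every two time units. A long idle period, much later, is possible only if all these records are in phase. One idle period thus certifies the timing of the entire run before it.

In particular, it can certify that a process was late, so that somebody else was blocking the object. It can also certify that every blocking process was on time, so that no two of them competed. These two certificates implement the decrements and zero tests of a counter machine.

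**Contributions.** Our results concern the *timed classes* of Definition 2.

1. We give a dichotomy (Theorem 1). Fix an interval $I\neq[0,0]$ of possible blocking times. Whether a skeleton justifies a given time bound is undecidable if $0\notin I$, as for `duration`. It is Ackermann-complete if $0\in I$, as for `get`. Both lower bounds need only one blocking statement and hold for approximation within any constant factor.
2. We derive a limit for all sound computable generators with real-arithmetic output (Theorem 4). For each of them and each $N\ge2$, there is a water tank whose skeleton justifies $\mathtt t\le 1/N$ and which can be verified with that region. The generator obtains no better time bound than the $\mathtt t\le1$ of the controller rule above, and fails to verify the tank.

**Structure.** Sec. 2 recalls post-regions and the results we use. Sec. 3 simulates counters in a simple synchronous model, and Sec. 4 defines skeletons. Sec. 5 implements the synchronous model in skeletons and derives the main results. Sec. 6 discusses related work and Sec. 7 concludes.

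## 2 Preliminaries: Post-Regions and Counter Machines

**Hybrid Active Objects.** We use the language HABS (Kamburjan et al. 2022) as presented by Kamburjan (2023, Sec. 4). A call `this!m()` queues a process. The statement `await duration(d)` lets a process wait for $d$ time units and leaves the object free. Two statements *block* the object: `duration(b)` does so for $b$ time units, and `f.get` does so until the future `f` is resolved.

A free object immediately starts some enabled process if it has one, and processes are not preempted. We follow the textual description of blocking in that work. The timer of a queued process also runs while the object is blocked, and a process whose timer expires during a block waits until the object is free.

**Post-Regions.** A *generator* $\Psi$ assigns a formula over the fields and the clock $\mathtt t$ to each method, to the initial block and to each `await`. The region $\Psi(m)$ is *sound* if, in every program, it holds throughout each idle period of the object that follows a termination of $m$. Omitting contracts and bookkeeping, the proof obligation for a method with translated body $s_m$ is

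$$\mathsf{inv}\rightarrow[s_m]\big(\mathsf{inv}\wedge[\mathtt t:=0;\{\mathsf{ode},\mathtt t'=1\ \&\ \Psi(m)\}]\,\mathsf{inv}\big).\tag{1}$$

The obligation of the initial block assumes the creation condition instead of $\mathsf{inv}$. Our creation conditions are always $\mathsf{true}$.

The translation checks that $\mathsf{inv}$ persists for $b$ time units at `duration(b)`, and forever at `get`. At `await duration(d)` it checks $\mathsf{inv}$ and continues from an arbitrary state that satisfies $\mathsf{inv}$ (Kamburjan 2023, Sec. 5.1).

On our classes, the three known generators work as follows. The basic one returns $\mathsf{true}$. The locally controlled one returns $\mathtt t\le d$ if every path through $m$ calls a method that waits for $d$. The structurally controlled one returns $\mathtt t\le d$ if the class has a *controller* that waits for $d$. A controller is a non-blocking method that is started by the initial block, ends by calling itself and has no other caller.

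**Counter Machines.** A counter machine $\mathcal M$ has finitely many states, among them $q_0$ and $q_f$, and $k\ge1$ counters over $\mathbb N$. Its transitions have the form $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathsf{inc}_i$, $\mathsf{dec}_i$, $\mathsf{zero}_i$ or $\mathsf{nop}$. The operation $\mathsf{dec}_i$ requires counter $i$ to be positive, and $\mathsf{zero}_i$ requires it to be zero.

The machine *halts* if $(q_f,\vec0)$ is reachable from $(q_0,\vec0)$. It *halts lossily* if this is so when counters may also decrease spontaneously. We assume that every state has a $\mathsf{nop}$ self-loop, which affects neither property.

Let $A$ be the Ackermann function. The class *Ackermann* consists of the problems decidable in time $A(\pi(n))$ for some primitive recursive $\pi$. Hardness refers to primitive recursive reductions (Schmitz 2016). We use three known facts.

- **(F1)** Halting is undecidable (Minsky 1967).
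- **(F2)** Lossy halting is Ackermann-hard, and hence not primitive recursive (Urquhart 1999; Schnoebelen 2010; Schmitz 2016).
- **(F3)** A sequence $v_0,v_1,\dots$ in $\mathbb N^h$ is *bad* if there are no $i<j$ with $v_i\le v_j$ componentwise. There is a primitive recursive $\pi$ such that every bad sequence in which the entries of each $v_i$ are at most $2^{i+1}$ has length at most $A(\pi(h))$ (Figueira et al. 2011; Schmitz 2016).

## 3 Counting with Beeps

We first simulate counters in a model with explicit rounds and explicit communication. It is a variant of the beeping model of Cornejo and Kuhn (2010) in which agents can be created and removed.

**Definition 1 (Beep Grammar).** A *beep grammar* $G$ has a finite set of *agents*, an initial agent $X_0$ and finitely many productions $X\xrightarrow{a}\nu$, at least one for each agent. Here $\nu$ is a finite multiset of agents and $a\in\{\mathsf{skip},\mathsf{beep},\mathsf{hear}\}$.

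In a *round*, every member of a multiset of agents picks one of its productions and is replaced by the right-hand side. The round is *legal* if some member beeps or no member hears. It is *exclusive* if it is legal and at most one member beeps.

The grammar *vanishes* if legal rounds lead from $X_0$ to the empty multiset. It *vanishes exclusively* if exclusive rounds do.

Given $\mathcal M$, we build a grammar $G_{\mathcal M}$ that simulates one transition in a *cycle* of $2k$ rounds. Round $2i-1$ serves to test counter $i$, and round $2i$ serves to decrement it. For $1\le p\le 2k$, let $p^+$ be the cyclic successor of $p$.

Each unit of counter $i$ is a *token* $\langle i,p\rangle$, with productions

$$\langle i,2i-1\rangle\xrightarrow{\mathsf{hear}}\langle i,2i\rangle,\qquad \langle i,2i\rangle\xrightarrow{\mathsf{beep}}\emptyset,\qquad \langle i,p\rangle\xrightarrow{\mathsf{skip}}\langle i,p^+\rangle\quad(p\ne 2i-1).$$

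A transition $\alpha$ with operation $\mathit{op}$ is executed by the *control* agents $[\alpha,p]$. Their action is determined by $\alpha$ and $p$:

- In round $2i-1$, the control skips if $\mathit{op}=\mathsf{zero}_i$, and beeps otherwise.
- In round $2i$, the control hears if $\mathit{op}=\mathsf{dec}_i$, and beeps otherwise.

For $p<2k$, the agent $[\alpha,p]$ becomes $[\alpha,p+1]$. The agent $[\alpha,2k]$ becomes $[\alpha',1]$ for any transition $\alpha'$ that leaves the target of $\alpha$, and also creates $\langle i,1\rangle$ if $\mathit{op}=\mathsf{inc}_i$. If $\alpha=(q_f,\mathsf{nop},q_f)$, it may become $\emptyset$ instead. Finally, $X_0\xrightarrow{\mathsf{skip}}[\alpha,1]$ for every $\alpha$ that leaves $q_0$.

**Lemma 1 (Counting).** *$G_{\mathcal M}$ vanishes exclusively if and only if $\mathcal M$ halts. It vanishes if and only if $\mathcal M$ halts lossily.*

*Proof.* Consider a cycle that starts with $[\alpha,1]$ and $c_i$ copies of each $\langle i,1\rangle$.

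In round $2i-1$, the $c_i$ tokens of counter $i$ hear, and only the control can beep. The round is illegal if $\mathit{op}=\mathsf{zero}_i$ and $c_i>0$. Otherwise it is exclusive.

In round $2i$, some number $d_i\le c_i$ of these tokens beep and disappear. If $\mathit{op}=\mathsf{dec}_i$, the round is legal exactly when $d_i\ge1$, and exclusive exactly when $d_i=1$. For any other operation the control beeps, so the round is legal, and it is exclusive exactly when $d_i=0$.

Hence the exclusive cycles are exactly the executions of $\alpha$. Every legal cycle is an execution of $\alpha$ followed by losses, and a legal $\mathsf{nop}$ cycle can realize any losses.

The control can disappear exactly at the end of a cycle for $(q_f,\mathsf{nop},q_f)$. If a token remains at that point, it must hear before it can disappear, in a round in which nobody can beep. The empty multiset is therefore reached exactly when the control disappears with all counters zero. ∎

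## 4 Timed Classes

### 4.1 Skeletons

**Definition 2 (Timed Class).** A HABS class is *timed* if it satisfies the following conditions.

- Its methods are called only by the object itself.
- Its initial block is a sequence of assignments and calls that do not block.
- Each method starts with `await duration(d)` and contains no further `await` and no loop.
- On every path through a method, all blocking statements precede all calls on `this`.
- All arguments of `duration` are non-negative rational constants.

**Definition 3 (Skeleton).** A *skeleton* $S$ has a finite set $M$ of methods, a *delay* $\delta(m)\in\mathbb Q_{\ge0}$ for each method, an initial multiset $\mu_0$ of methods, and finitely many *rules* $m\xrightarrow{I}\mu$, at least one for each method. Here $\mu$ is a finite multiset of methods. The *blocking interval* $I$ is $[a,b]$ or $[a,\infty)$, with rational $0\le a\le b$.

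The skeleton of a timed class takes its delays from the leading guards and $\mu_0$ from the initial block. It has one rule for each syntactic path through a method, and $\mu$ collects the calls on `this` along that path. The interval $I$ is the sum of $[b,b]$ for each `duration(b)` and $[0,\infty)$ for each `get` on the path. A path that does not block has $I=[0,0]$.

### 4.2 Runs and Idle Times

A *job* is an individual call of a method $m$. If job $J$ is *issued* at time $a$, it is *released* at time $\rho(J)=a+\delta(m)$.

**Definition 4 (Runs, Idle Time).** A *run* starts at time $e_0=0$ with a *pool* $P_0$ of jobs for $\mu_0$, issued at time $0$. It has finitely many steps. Step $i$ picks a job $J_i\in P_{i-1}$, a rule $m\xrightarrow{I}\mu$ for its method, a start time $s_i$ and a finishing time $e_i$ such that

$$s_i=\max\Big(e_{i-1},\min_{J\in P_{i-1}}\rho(J)\Big),\qquad \rho(J_i)\le s_i,\qquad e_i-s_i\in I.\tag{2}$$

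The pool $P_i$ is $P_{i-1}$ without $J_i$, together with new jobs for $\mu$ issued at $e_i$. A step with $s_i<e_i$ is a *block*.

The *gap* of a run with $n$ steps is $\max(0,\min_{J\in P_n}\rho(J)-e_n)$, where $\min\emptyset=\infty$. We write $\mathsf{idle}_S$ for the supremum of all gaps. We write $\mathsf{idle}_S(m)$ for the supremum over the runs whose last step executes $m$, with $\sup\emptyset=0$.

Condition (2) is the scheduling policy of Sec. 2. Thus the terminated processes in a finite execution of an object of a timed class form a run of its skeleton, and the following idle period is the gap of that run.

It follows that $\mathtt t\le\mathsf{idle}_S(m)$ is a sound post-region of $m$ in *every* timed class with skeleton $S$, whatever its data and dynamics. It is the least time bound that holds in all runs of $S$, and we call it *optimal*. Likewise, $\mathtt t\le\mathsf{idle}_S$ is sound for all methods and for the initial block. For the leading `await` statements we use the region $\mathsf{true}$.

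**Example 1.** Let `tick` have delay 2 and `odd` have delay 1. Both call `tick`, and both are called initially. Some job then runs at every positive integer time, so $\mathsf{idle}_S=1$. The locally controlled region is only $\mathtt t\le2$.

Now let the initial block also call a method with delay 1 that executes `duration(1)` and nothing else. At time 1 the scheduler may prefer this method to `odd`. Then `odd` runs at time 2, the two chains of `tick` jobs fall into phase, and $\mathsf{idle}_S=2$.

We need two properties of runs. The first says that only blocks can make a job late.

**Lemma 2 (Lateness).** *If $\rho(J_i)<\tau\le e_i$, then $s_j<\tau\le e_j$ for some $j\le i$. In particular, if a job finishes strictly after its release, then some block ends at its finishing time.*

*Proof.* Let $J_i$ be issued in step $l$, with $l=0$ for initial jobs. Then $e_l\le\rho(J_i)<\tau$. Let $j$ be the least index with $e_j\ge\tau$. We have $l<j\le i$, so $J_i\in P_{j-1}$, and (2) gives $s_j\le\max(e_{j-1},\rho(J_i))<\tau$. For the second claim, take $\tau=e_i$ and use $e_j\le e_i$. ∎

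The second is an instance of digitization (Henzinger et al. 1992). A run is *integral* if all its times are integers.

**Lemma 3 (Rounding).** *Let all constants of $S$ be integers, and consider a run whose last step finishes at $e$. Replacing every time $x$ by $f(x)=\lfloor e\rfloor+\lceil x-e\rceil$ gives an integral run with the same jobs and rules. A gap $g$ becomes $\lceil g\rceil$.*

*Proof.* The map $f$ is monotone, $f(0)=0$, and $f(x+c)=f(x)+c$ for integers $c$. It therefore commutes with minima, maxima and the addition of delays, and it preserves all inequalities $x\le y+c$ with integer $c$. So it preserves (2). The claim on gaps follows from $f(x)-f(e)=\lceil x-e\rceil$. ∎

## 5 Optimal Post-Regions for Blocking Objects

Our main theorem says that the optimal bound is computable exactly when blocking may take no time.

**Theorem 1 (Dichotomy).** *Fix a blocking interval $I\ne[0,0]$. Consider the problem of deciding $\mathsf{idle}_S(m)\le c$, given a method $m$, a rational $c$ and a skeleton $S$ whose rules have interval $[0,0]$ or $I$.*

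1. *If $0\notin I$, the problem is undecidable.*
2. *If $0\in I$, the problem is Ackermann-complete.*

*Both lower bounds hold when only one rule has interval $I$. They also hold for approximating $\mathsf{idle}_S(m)$ within any constant factor.*

Secs. 5.1 and 5.2 establish the lower bounds, and Sec. 5.3 completes the proof.

### 5.1 Time Stamps

For a beep grammar $G$ and an interval $I$, the *core skeleton* $K(G,I)$ has initial multiset $X_0+\mathtt{tick}$ and the following rules.

| Method | Delay | Blocking interval | Calls |
|---|---|---|---|
| `tick` | 2 | $[0,0]$ | `tick` |
| `odd` | 1 | $[0,0]$ | `tick` |
| `hear` | 0 | $[0,0]$ | `odd` |
| `beep` | 0 | $I$ | `odd` |
| agent $X$, one rule for each $X\xrightarrow{a}\nu$ | 2 | $[0,0]$ | `tick`, $\nu$, and method $a$ if $a\ne\mathsf{skip}$ |

A run is *aligned* if its last pool contains only `tick` jobs, all issued at the time $T$ at which its last step finishes.

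A call to `tick` is meant to assert that the current time is even, and a call to `odd` that it is odd. Example 1 shows the difficulty: a later block can move a false stamp into phase. However, that block leaves a false stamp of its own, so the last such repair is always detected.

**Lemma 4 (Time Stamps).** *In an aligned integral run of $K(G,I)$:*

- *(a) agent jobs finish at even times, and `beep` and `hear` jobs finish at odd times;*
- *(b) every block occupies an interval $[2r,2r+1]$ with $r\in\mathbb N$.*

*Proof.* Call `tick` and `odd` jobs *stamps*. An executed stamp issues exactly one job, which is a `tick`. Every stamp thus starts a chain that ends in the last pool, with a `tick` issued at $T$. Call a time *good* if it is congruent to $T$ modulo 2.

We first show that no block ends at a good time. Suppose otherwise, and let $e$ be the latest good time at which a block ends. This block executes `beep` and issues an `odd` job with release $e+1$. That job is not in the last pool, so its chain has executed members, and the last of them finishes at $T$.

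Let $J$ be the first member of the chain that finishes at a good time $\tau$. Its release is either $e+1$, or two time units after the finishing time of its predecessor. In both cases the release is not good, so $\rho(J)<\tau$. By Lemma 2, a block ends at $\tau$. Since $\tau\ge e+1$, this contradicts the choice of $e$.

By Lemma 2 again, a job that finishes at a good time therefore finishes at its release. Now follow any chain backwards. Its last member has the good release $T+2$. If a member has a good release, its predecessor finished two time units earlier, at a good time, and so has a good release too. Hence all stamps have good releases, and all executed stamps finish at their releases.

The initial `tick` has release 2, so the good times are the even ones. An agent job finishing at $e$ issues a stamp with release $e+2$. A `beep` or `hear` job finishing at $e$ issues a stamp with release $e+1$. This proves (a).

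The chain of the initial `tick` is executed at times $2,4,\dots,T$. Steps do not overlap, so no block has an even time in its interior. A block starts at an integer time, and by (a) it ends at an odd time. This proves (b). ∎

**Lemma 5 (From Runs to Rounds).** *If $K(G,[0,\infty))$ has an aligned integral run, then $G$ vanishes. If $K(G,[1,\infty))$ has one, then $G$ vanishes exclusively.*

*Proof.* All jobs other than `tick` jobs are executed, because the run is aligned. By Lemma 4(b), no step satisfies $s_j<2r+2\le e_j$. By Lemma 2, an executed job with release $2r$ thus finishes before $2r+2$. By Lemma 4(a), it finishes at $2r$ if it is an agent, and at $2r+1$ if it is a `beep` or `hear` job.

The job $X_0$ has release 2. By induction, the agents of generation $r$ run at time $2r$, and their `beep` and `hear` jobs finish at $2r+1$. The rules chosen by the agents therefore form a sequence of rounds from $X_0$ to the empty multiset.

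Suppose an agent of generation $r$ hears. Its `hear` job finishes after its release, so by Lemma 2 a block ends at $2r+1$. This block executes a `beep` job, which must belong to generation $r$. The round is therefore legal.

If the interval is $[1,\infty)$, every `beep` job of generation $r$ is a block and occupies $[2r,2r+1]$. There is at most one such job, so the round is exclusive. ∎

### 5.2 Amplifying the Gap

Next we make alignment the only way to obtain a noticeable gap. For an integer $N\ge2$, the skeleton $S(G,I,N)$ extends $K(G,I)$ with the following non-blocking methods.

- A controller `ctrl` has delay 1, is called initially and calls only itself.
- For $1\le j\le2N$, a method $\mathtt{pad}_j$ has delay $j/N$ and calls nothing.

The rule of `tick` additionally calls $\mathtt{pad}_N,\dots,\mathtt{pad}_{2N}$. Every other rule of $K(G,I)$, and the initial multiset, additionally calls all of $\mathtt{pad}_1,\dots,\mathtt{pad}_{2N}$. A `ctrl` job is in every pool, so no gap exceeds 1.

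**Lemma 6 (Large Gaps Force Alignment).** *Let $I\subseteq I'$, where $I'$ is $[0,\infty)$ or $[1,\infty)$. If a run of $S(G,I,N)$ has a gap $g>1/N$, then $K(G,I')$ has an aligned integral run.*

*Proof.* Let the run end at time $e$. Executed jobs have release at most $e$, and jobs in the last pool have release at least $e+g$. So no job has its release in $U=(e,e+g)$.

Let $J$ be a core job in the last pool, issued at time $a\le e$. Since $e+g\le\rho(J)\le a+2$, we have $U\subseteq(a,a+2)$. If $J$ had been issued together with all pads, then $U$ would contain one of their releases $a+j/N$. Hence $J$ was issued by the rule of `tick`, and is itself a `tick`.

The pads issued with $J$ show that $U$ avoids $a+j/N$ for $N\le j\le2N$. As $U$ is longer than $1/N$, it lies in $(a,a+1)$. Thus every core job in the last pool is a `tick` issued at a time $a>e-1$.

Now delete all `ctrl` and pad jobs together with their steps. These steps take no time and issue no core jobs. We check that (2) still holds. Let $i$ be a core step, and let $l$ be the previous core step, or $0$ if there is none. Let $r$ be the earliest release of a core job in $P_l$. Induction on $j$ gives $s_j\le\max(e_l,r)$ for $l<j\le i$. Conversely, $s_i\ge e_l$ and $s_i\ge\rho(J_i)\ge r$. So $s_i=\max(e_l,r)$, as required.

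We obtain a run of $K(G,I')$ that ends at some time $e'\le e$. Its last pool consists of `tick` jobs issued in $(e'-1,e']$. Lemma 3 maps all these times, and $e'$ itself, to $\lfloor e'\rfloor$. The rounded run is aligned. ∎

**Lemma 7 (From Rounds to Runs).** *Suppose that $G$ vanishes exclusively and $1\in I$, or that $G$ vanishes and $0,1\in I$. Then $S(G,I,N)$ has a run with gap 1 that ends with `ctrl` and in which every step takes time 0 or 1.*

*Proof.* Let $G$ vanish in $L$ rounds. At time $2r$, for $1\le r\le L$, first execute all released jobs except the `beep` and `hear` jobs. The agents use the productions of round $r$.

If the round has no beep, then by legality it has no `hear` job. Otherwise, execute one `beep` job during $[2r,2r+1]$. At time $2r+1$, execute the `hear` jobs, the pads released in the meantime, and any remaining `beep` jobs, the latter in time 0. Remaining `beep` jobs occur only in the case $0\in I$.

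Execute all other jobs at their releases. This is possible because only pads are released in the interior of a block. The schedule satisfies (2), and all `tick` jobs run at even times.

After time $2L+2$, the rule of `tick` is the only core rule used. At time $T=2L+4$, execute all released jobs, with `ctrl` last. The pool then consists of a `ctrl` job, `tick` jobs and pads $\mathtt{pad}_j$ with $j\ge N$, all issued at $T$. The gap is 1. ∎

**Theorem 2 (Gap Theorem).** *Let $N\ge2$, $1\in I$ and $S=S(G_{\mathcal M},I,N)$.*

1. *Let $I\subseteq[1,\infty)$. If $\mathcal M$ halts, then $\mathsf{idle}_S(\mathtt{ctrl})=1$. Otherwise $\mathsf{idle}_S\le1/N$.*
2. *Let $0\in I$. If $\mathcal M$ halts lossily, then $\mathsf{idle}_S(\mathtt{ctrl})=1$. Otherwise $\mathsf{idle}_S\le1/N$.*

*Proof.* In both cases, the first claim follows from Lemmas 1 and 7. For the second, suppose that some gap exceeds $1/N$. Apply Lemma 6 with $I'=[1,\infty)$ in case 1 and $I'=[0,\infty)$ in case 2. By Lemmas 5 and 1, $\mathcal M$ halts, or halts lossily, respectively. ∎

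### 5.3 Blocking That May Take No Time

If a blocking job may finish immediately, additional copies of it can follow the original without delaying anybody. This monotonicity gives the matching upper bound.

**Theorem 3 (Computable Optimal Regions).** *If every blocking interval of $S$ contains 0, then $\mathsf{idle}_S(m)$ can be computed in time $A(\pi(|S|))$ for a primitive recursive $\pi$.*

The proof is given in the appendix.

*Proof of Theorem 1.* Rescale time so that $\min I=1$ if $0\notin I$, and so that $1\in I$ if $0\in I$. Theorem 2, together with (F1) and (F2), gives the lower bounds. Only the rule of `beep` has interval $I$. An approximation within a constant factor distinguishes the two outcomes of Theorem 2 once $N$ is large enough. Theorem 3 gives the upper bound. ∎

Theorem 3 also yields a sound generator for all timed classes: lower the left end of every blocking interval to 0, which only adds runs, and return the optimal bound of the resulting skeleton. This generator is optimal for classes that block only with `get`. It is never less precise than the locally or structurally controlled one, because each of their bounds is the delay of a job that is necessarily in the last pool.

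### 5.4 Consequences for Generators

We return to HABS. The next theorem allows a generator to inspect the whole class and to return regions of any semialgebraic shape.

**Theorem 4 (Limit for Generators).** *Let $\Psi$ be a sound generator, computed by an algorithm that outputs first-order formulas of real arithmetic over the real-valued fields and $\mathtt t$. For every $N\ge2$ there is a timed class with a physical field $\mathtt x$, a controller of period 1 and `duration(1)` as its only blocking statement, such that:*

1. *The region $\mathtt t\le1/N$ is sound for all methods and the initial block of every timed class with the same skeleton. With this region, all proof obligations for the invariant $\mathtt x\le1/N$ are valid.*
2. *With $\Psi$, no invariant that implies $\mathtt x\le c$ for some $c<1$ can be verified.*

*If the algorithm runs in primitive recursive time, the same holds with one `get` in place of `duration(1)`.*

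*Proof.* We turn $S(G_{\mathcal M},[1,1],N)$ into a tank that fills at rate 1 while the object is idle and is emptied by every method.

```
class Tank(Real z) {        // no method is visible from outside
  physical { Real x = 0: x' = v;  Real v = 1: v' = 0; }
  { x = 0; v = 1; /* initial calls */ }
  Unit ctrl() { await duration(1); x = 0; v = 1; this!ctrl(); }
  Unit beep() { await duration(0); v = 0; duration(1);
                x = 0; v = 1; this!odd(); /* pads */ }
  ...
}
```

Every other method waits for its delay, executes `x = 0; v = 1;` and makes the calls of one of its rules. It selects the rule by nested conditionals of the form

```
if (z >= 1/2) { z = 2*z - 1; ... } else { z = 2*z; ... }
```

These conditionals read successive binary digits of `z`. Any finite sequence of choices is produced by some dyadic rational. So every run of the skeleton is the beginning of an execution of a program that creates a `Tank`.

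Compute $\Psi(\mathtt{ctrl})$ for this class and form the sentence

$$\sigma_{\mathcal M}\ \equiv\ \exists\mathtt z\,\forall\tau\,\big(0\le\tau<1\rightarrow\Psi(\mathtt{ctrl})[\mathtt x:=\tau,\ \mathtt v:=1,\ \mathtt t:=\tau]\big).$$

If $\mathcal M$ halts, then by Lemmas 1 and 7 some execution is idle for one time unit after `ctrl`. Soundness of $\Psi$ makes $\sigma_{\mathcal M}$ true. Sentences of real arithmetic are decidable in elementary time (Collins 1975). If $\sigma_{\mathcal M}$ were false for all non-halting machines, we could therefore decide halting. So we can fix a non-halting $\mathcal M$ for which $\sigma_{\mathcal M}$ is true, with a witness $z_0$.

For claim 1, soundness follows from Theorem 2. Every method and the initial block end with $\mathtt x=0$ and $\mathtt v=1$, so $\mathtt x=\mathtt t\le1/N$ throughout the evolution in (1). The check at a leading `await` is the assumed invariant. The check at the blocking statement succeeds because $\mathtt v=0$ there.

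For claim 2, suppose that all obligations are valid for some invariant. By the obligation of the initial block, the invariant holds at $(\mathtt x,\mathtt v,\mathtt z)=(0,1,z_0)$. The translated body of `ctrl` can lead from this state to itself. By $\sigma_{\mathcal M}$, the following evolution reaches every $\mathtt x\in[0,1)$ within $\Psi(\mathtt{ctrl})$. The invariant holds at all these states, so it does not imply $\mathtt x\le c$ for any $c<1$.

For `get`, give the class a further parameter `env`, and replace the blocking statement by `Fut<Unit> f = env!reply(); f.get;`. The skeleton becomes $S(G_{\mathcal M},[0,\infty),N)$. The run of Lemma 7 is realized by an object `env` whose replies take time 0 or 1 according to the digits of its own parameter. Thus $\sigma_{\mathcal M}$ is true whenever $\mathcal M$ halts lossily. Its truth is now a primitive recursive property of $\mathcal M$. By (F2), it is also true for some machine that does not halt lossily. The rest of the argument is unchanged. ∎

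### 5.5 Discussion

On all the tanks above, the structurally controlled generator returns $\mathtt t\le1$. By Theorem 2, this bound is either optimal or too large by a factor of at least $N$. For `duration`, no algorithm can tell which. More elaborate generators can help on particular classes, but none achieves a bounded approximation ratio on all timed classes.

User annotations do not remove this limit. Take any sound proof system with mechanically checkable proofs. The machines for whose `duration` tank it proves some bound $\mathtt t\le c$ with $c<1$ for `ctrl` form a recursively enumerable set of non-halting machines. By (F1), this set omits some non-halting machine.

These are worst-case statements. Our classes use conditionals, and their pools can grow without bound. The lower bounds carry over to any larger fragment of HABS, whereas Theorem 3 does not cover differential guards or calls from other objects.

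## 6 Related Work

**Post-Regions.** Post-regions and the three generators are due to Kamburjan (2021), and the general notion of soundness to Kamburjan (2023). Kamburjan and Lienhardt (2023) obtain time bounds from calls made by other objects, using a type-and-effect system. These works prove particular analyses sound. We are not aware of earlier lower bounds on the precision that such analyses can reach.

**Asynchronous and Timed Programs.** The closest undecidability result that we know is by Ganty and Majumdar (2009), for safety of real-time event-driven Boolean programs. Their tasks communicate through program variables, which skeletons lack. De Boer et al. (2014) represent counters by pending calls, as we do. For untimed actors with FIFO queues, they obtain undecidability with fields, and decidability of termination and process reachability without fields.

Clemente et al. (2019) study independent timed processes that spawn further processes. Reachability is NP-complete with one clock per process and EXPTIME-complete with several. Their processes do not compete for a processor, and this competition is what Theorem 1 exploits. Task automata do share a processor, and their non-preemptive schedulability is decidable (Fersman et al. 2007). There, deadlines bound the queues that have to be considered, whereas a bound on idle time does not.

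**Proof Techniques.** The beeping model was introduced by Cornejo and Kuhn (2010), and Gilbert and Newport (2015) study its computational power. The proof of Theorem 3 uses the standard backward argument for well-structured transition systems (Abdulla et al. 2000; Finkel and Schnoebelen 2001). Letting additional processes copy an existing one is familiar from parameterized verification (Esparza 2014). The new ingredient is that time stamps and a single idle period enforce rounds and communication among processes that can observe nothing.

## 7 Conclusion

Ignoring all data does not make optimal post-regions computable. For timed classes, one blocking statement with a positive minimal duration rules out every constant-factor approximation of the best time bound. If blocking may take no time, the best bound can be computed, but not in primitive recursive time.

**Future Work.** We leave three questions open. Is the optimal bound computable for timed classes without conditionals? Is it decidable whether the optimal bound is finite, that is, whether any time bound improves on the basic region? Does Theorem 3 extend to differential guards whose truth values are treated as unknown?

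## Appendix A Proofs

### A.1 Proof for Theorem 3

Rescale time so that all constants are integers, and let $D\ge1$ be an integer bound on the delays. By Lemma 3 it suffices to consider integral runs. Their gaps lie in $\{0,\dots,D\}\cup\{\infty\}$.

**Vectors and Batches.** Let $H=M\times\{0,\dots,D\}$. We represent the pool after step $i$ by the vector $p\in\mathbb N^H$ that counts its jobs by method and by remaining time $\max(0,\rho(J)-e_i)$. The gap $g(p)$ is the least remaining time in the support of $p$, or $\infty$ if $p=0$.

We write $\mathbf 1_{m,r}$ for a unit vector, and $p\ominus d$ for the image of $p$ under the linear map $\mathbf 1_{m,r}\mapsto\mathbf 1_{m,\max(0,r-d)}$. For a multiset $\mu$, let $\hat\mu=\sum_m\mu(m)\mathbf 1_{m,\delta(m)}$.

A *batch* is given by a rule $m\xrightarrow{I}\mu$, an integer $d\in I\cap[0,D]$ and an integer $j\ge1$. For $p\ne0$ and $g=g(p)$, it is the transition

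$$p=u+j\,\mathbf 1_{m,g}\quad\longrightarrow\quad p'=\big(u\ominus(g+d)\big)+j\hat\mu,\qquad u\in\mathbb N^H.\tag{3}$$

A batch is realized by $j$ steps. After the gap, one job of $m$ runs for time $d$, and then $j-1$ further jobs of $m$ run for time 0. This uses $0\in I$.

Conversely, every integral step acts on vectors as a batch with $j=1$. A blocking time above $D$ has the same effect as $D$, which then also belongs to $I$.

The *outcome* of a non-empty sequence of batches is the pair consisting of its last method and its final gap. It suffices to compute the outcomes that are possible from $\hat\mu_0$.

**Monotonicity.** Write $p\sqsubseteq q$ if $p\le q$ and both vectors have the same support. This implies $g(p)=g(q)$. For a fixed rule, $g$ and $d$, the right-hand side of (3) is linear in $(u,j)$ with coefficients in $\mathbb N$. This has two consequences.

(i) *If $p\to p'$ and $p\sqsubseteq q$, then $q\to q'$ by the same rule for some $q'\sqsupseteq p'$.*

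Put $j'=j+q(m,g)-p(m,g)$ and $u'=q-j'\mathbf 1_{m,g}$. The vector $u'$ agrees with $u$ at $(m,g)$ and with $q$ elsewhere. So $u\sqsubseteq u'$ and $1\le j\le j'$. The batch with multiplicity $j'$ and the same $d$ proves (i).

(ii) *Let $p\to p'$ and $v\sqsubseteq p'$, where the entries of $v$ are at most an integer $b\ge1$. Then some $w\sqsubseteq p$ with entries at most $2b$ satisfies $w\to w'\sqsupseteq v$ by the same rule.*

Replace $j$ and each entry of $u$ by its minimum with $b$, and let $w$ and $w'$ be the resulting two sides of (3). The supports are unchanged, $w\le p$, and the entries of $w$ are at most $2b$. Each entry of $w'$ either equals the corresponding entry of $p'$ or is at least $b$. This proves (ii).

**Short Witnesses.** Let $\hat\mu_0=p_0\to\dots\to p_L$ be a shortest sequence with a given outcome. Let $v_L$ be the 0/1 vector with the support of $p_L$. Applying (ii) backwards gives vectors $v_i\sqsubseteq p_i$ with entries at most $2^{L-i}$. For $i<L$, the rule of batch $i+1$ leads from $v_i$ to a vector $\sqsupseteq v_{i+1}$.

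By (i), for $l<L$, every vector $q\sqsupseteq v_l$ produces the outcome in $L-l$ batches. If $v_l\sqsubseteq v_i$ for some $i<l<L$, this applies to $q=p_i$ and gives a witness of length $i+L-l<L$. Hence $v_{L-1},\dots,v_0$ is a bad sequence for $\sqsubseteq$.

Append to each vector the 0/1 vector that marks its zero entries. This turns $\sqsubseteq$ into the componentwise order on $\mathbb N^{2|H|}$. By (F3), $L\le A(\pi(2|H|))$.

It remains to enumerate all sequences of batches up to this length and to return the largest gap among the outcomes for $m$, or 0 if there is none. A batch multiplies the number of jobs by at most $1+\max|\mu|$, so the enumeration takes time elementary in the length bound and $|S|$. Since $|H|$ is elementary in $|S|$, the total time is at most $A(\pi'(|S|))$ for a primitive recursive $\pi'$. ∎
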